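# A SHORT CONVERGENCE PROOF FOR A PROJECTION ALGORITHM FOR STRONGLY MONOTONE EQUILIBRIUM AND MULTIVALUED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Muu and Quy on the projection algorithm with vanishing, nonsummable step sizes for a solvable strongly monotone equilibrium problem. A single contraction estimate gives convergence when the search directions are bounded or grow at most linearly. The same estimate gives the error bound when the direction mapping is also Lipschitz at the solution. No auxiliary lemma is used, and the Lipschitz-type condition on the bifunction is not needed.

**Keywords.** Equilibrium problem; Error bound; Projection algorithm; Strong monotonicity.

## 1. INTRODUCTION

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal and is convex and subdifferentiable in its second variable. The associated equilibrium problem is

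$$\text{find } x^*\in C:\quad f(x^*,y)\ge 0,\quad \forall y\in C. \tag{EP}$$

For strongly monotone $f$, Muu and Quy [1] studied the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$, where $g^k$ is a diagonal subgradient at $x^k$, $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$. Their main result [1, Theorem 2.1] has two parts. First, the iterates converge to the solution if the diagonal subdifferential is bounded on $C$. Second, a product-type error bound holds if, in addition, this mapping is Lipschitz near the solution and $f$ satisfies a suitable Lipschitz-type condition.

The proof in [1] starts from a preliminary proposition on the projection step. Convergence is then deduced from a lemma of He and Xu [2] on perturbed recursions. The error bound requires a further chain of inequalities, involving $f$ at the three points $x^k$, $x^{k+1}$, $x^*$.

The closest earlier results concern single-valued strongly pseudomonotone variational inequalities. Khanh and Vuong [3] obtained convergence and error estimates for Lipschitz operators. Kha and Khanh [4, Theorem 4.5] obtained convergence for continuous operators on compact convex sets, again through the lemma of [2]. Projection methods with divergent-series step sizes are much older; see, e.g., [5, 6].

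In this paper, both parts of the theorem are read off from one inequality. The point is that a bounded mapping behaves like a Lipschitz one as long as the distance to $x^*$ is at least $\varepsilon$. The textbook contraction estimate therefore gives a product bound down to the level $\varepsilon$. Convergence is the case $\varepsilon>0$, and the error bound is the case $\varepsilon=0$. The preliminary proposition, the lemma on recursions and the three-point inequalities all disappear.

The ingredients are known. The contraction estimate is that of the basic projection method [7, Section 12.1], and the limit along a segment in part (ii) is Minty's argument [8]. Distinguishing iterates inside and outside a small ball is classical for subgradient methods [6]. The idea of treating nonsmooth data as smooth up to a tolerance appears in [9]. Our contribution is to combine them into a single argument for the whole multivalued theorem.

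Section 2 contains the algorithm, the theorem and its proof, followed by the application to multivalued variational inequalities. Section 3 gives three examples on the limits of the statement; the proof does not depend on them.

## 2. THE ALGORITHM AND ITS CONVERGENCE

The diagonal subdifferential of $f$ at $x\in C$ is

$$\partial_2f(x,x):=\{g:\ \langle g,y-x\rangle\le f(x,y),\ \forall y\in C\}.$$

For each $x\in C$ we fix a nonempty set $G(x)\subseteq\partial_2f(x,x)$ of admissible directions. One may take $G(x)=\partial_2f(x,x)$. Allowing a subset also covers the common convention in which $f(x,\cdot)$ is defined, and its subgradients are taken, on all of $\mathbb R^n$.

**Definition 2.1.** (i) The bifunction $f$ is *strongly monotone* with modulus $\mu>0$ if

$$f(x,y)+f(y,x)\le-\mu\|x-y\|^2,\quad\forall x,y\in C.$$

(ii) The mapping $G$ is *Lipschitz at* $x^*$ if there are $r,L>0$ such that, for every $x\in C\cap B_r(x^*)$, each point of either of the sets $G(x)$, $G(x^*)$ lies within distance $L\|x-x^*\|$ of some point of the other.

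If $G$ is Lipschitz continuous on $C\cap B_r(x^*)$ for the Hausdorff distance, then (ii) holds, with any larger constant.

We use two standard facts about the metric projection $P_C$. It is nonexpansive, and for $x\in C$ one has $P_C(x-v)=x$ whenever $\langle v,y-x\rangle\ge0$ for all $y\in C$.

**Algorithm 2.1** ([1]). Take $x^0\in C$ and step sizes $\alpha_k>0$ with $\alpha_k\to0$ and $\sum_k\alpha_k=+\infty$. For $k=0,1,\dots$

*Step 1:* Pick any $g^k\in G(x^k)$.

*Step 2:* Set $x^{k+1}:=P_C(x^k-\alpha_kg^k)$.

If $g^k=0$, then $x^k$ solves (EP) and one may stop. We regard such a run as continued with zero directions.

**Theorem 2.1.** *Let $f$ be strongly monotone with modulus $\mu>0$, and let $x^*$ solve (EP). Suppose that, for some $\rho>0$,*

$$\|g^k\|\le\rho\,(1+\|x^k-x^*\|),\quad\forall k, \tag{2.1}$$

*as is the case when $G$ is bounded on $C$. Then*

(i) *$x^k\to x^*$;*

(ii) *if $G$ is also Lipschitz at $x^*$, then for every $\sigma\in(0,\mu)$ there is an index $k_0$ such that, for all $k\ge k_0$,*

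$$\|x^{k+1}-x^*\|^2\le\|x^{k_0}-x^*\|^2\prod_{i=k_0}^k(1-2\sigma\alpha_i)\le\|x^{k_0}-x^*\|^2\prod_{i=k_0}^k\frac1{1+2\sigma\alpha_i}. \tag{2.2}$$

*Proof.* Fix $\sigma\in(0,\mu)$, write $e_k:=\|x^k-x^*\|$, and let

$$H:=\{h:\ 0\le\langle h,y-x^*\rangle\le f(x^*,y),\ \forall y\in C\}.$$

Since $x^*$ solves (EP), we have $0\in H$. For $h\in H$, the left inequality gives $P_C(x^*-\alpha_kh)=x^*$, and the right one gives

$$\langle g-h,x-x^*\rangle\ge-f(x,x^*)-f(x^*,x)\ge\mu\|x-x^*\|^2,\quad\forall x\in C,\ g\in G(x). \tag{2.3}$$

In each part we shall find $\varepsilon\ge0$, $K>0$ and points $h^k\in H$ such that, for all large $k$,

$$\|g^k-h^k\|\le K\max\{e_k,\varepsilon\}. \tag{2.4}$$

Given these, choose $k_0$ so that (2.4), $2\mu\alpha_k\le1$ and $K^2\alpha_k\le2(\mu-\sigma)$ hold for $k\ge k_0$. For such $k$, nonexpansiveness of $P_C$ and (2.3) yield

$$\begin{aligned}
e_{k+1}^2&\le\|x^k-x^*-\alpha_k(g^k-h^k)\|^2\\
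&\le(1-2\mu\alpha_k)e_k^2+K^2\alpha_k^2\max\{e_k^2,\varepsilon^2\}\\
&\le(1-2\sigma\alpha_k)\max\{e_k^2,\varepsilon^2\}.
\end{aligned}$$

The factors $1-2\sigma\alpha_k$ lie in $(0,1)$, so by induction

$$e_{k+1}^2\le\max\Big\{e_{k_0}^2\prod_{i=k_0}^k(1-2\sigma\alpha_i),\ \varepsilon^2\Big\},\quad\forall k\ge k_0. \tag{2.5}$$

(i) Let $\varepsilon>0$. By (2.1), condition (2.4) holds with $h^k=0$ and $K=\rho(1+1/\varepsilon)$. The product in (2.5) is at most $\exp(-2\sigma\sum_{i=k_0}^k\alpha_i)$, which tends to $0$. Hence $\limsup_k e_k\le\varepsilon$, and $\varepsilon$ is arbitrary.

(ii) We first check that $G(x^*)\subseteq H$. Let $h\in G(x^*)$ and $y\in C$, so that $\langle h,y-x^*\rangle\le f(x^*,y)$. The Lipschitz property provides $h_t\in G(x^*+t(y-x^*))$ with $h_t\to h$ as $t\downarrow0$. Applying (2.3) to $h_t$ and $0\in H$ gives $\langle h_t,y-x^*\rangle\ge0$, and hence $\langle h,y-x^*\rangle\ge0$.

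By (i), $x^k\in B_r(x^*)$ for large $k$. Thus (2.4) holds with $\varepsilon=0$, $K=L$ and suitable $h^k\in G(x^*)\subseteq H$. Now (2.5) is the first inequality of (2.2). The second follows from $0\le1-s\le1/(1+s)$ for $s\in[0,1]$. $\square$

**Remark 2.1.** Theorem 2.1 contains [1, Theorem 2.1]. The boundedness hypothesis there is the uniform bound $\|g^k\|\le\rho$ (see [1, (2.7)]), which implies (2.1). Part (ii) there assumes that the diagonal subdifferential is Lipschitz on a ball around $x^*$, together with the Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,\quad\forall x,y,z\in C, \tag{2.6}$$

where $L_1>0$ and $0<L_2<\mu$. Its conclusion is the last bound in (2.2) for the particular value $\sigma=\mu-L_2\in(0,\mu)$. Condition (2.6) can therefore be dropped.

We now turn to the multivalued variational inequality

$$\text{find } x^*\in C,\ g^*\in F(x^*):\quad\langle g^*,y-x^*\rangle\ge0,\quad\forall y\in C. \tag{MVI}$$

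**Corollary 2.1.** *Let $F$ have nonempty compact values on $C$ and satisfy $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in C$, $u\in F(x)$, $v\in F(y)$, where $\mu>0$. Let $x^*$ solve (MVI), and run Algorithm 2.1 with $G=F$. If (2.1) holds, then so do assertions (i) and (ii) of Theorem 2.1.*

*Proof.* As in [1], put $f(x,y):=\max_{u\in F(x)}\langle u,y-x\rangle$. Then $F(x)\subseteq\partial_2f(x,x)$, the point $x^*$ solves (EP), and

$$f(x,y)+f(y,x)=\max_{u\in F(x),\,v\in F(y)}\langle u-v,y-x\rangle\le-\mu\|x-y\|^2.$$

So Theorem 2.1 applies. $\square$

## 3. SOME EXAMPLES ON THE LIMITS OF THE THEOREM

**Example 3.1** (a solution must be presupposed). Both [1, Theorem 2.1] and Theorem 2.1 refer to a given solution $x^*$. Strong monotonicity makes it unique, but does not by itself ensure that it exists. Let $C=[-1,1]$ and $f(x,y)=F(x)(y-x)$, where $F(x)=x+1$ for $x\ge0$ and $F(x)=x-1$ for $x<0$. Then $f$ is strongly monotone and $F$ is bounded. However, $f(x,-1)<0$ for $x\ge0$ and $f(x,1)<0$ for $x<0$, so (EP) has no solution.

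**Example 3.2** (boundedness of each set $G(x)$ separately is not enough). This is a variant of [4, Example 4.6]. On $C=\mathbb R$, let

$$f(x,y)=\tfrac14(y^4-x^4)+x(y-x).$$

Here $\mu=1$, $x^*=0$, and $\partial_2f(x,x)=\{x+x^3\}$ is locally Lipschitz. Condition (2.6) holds with $L_1=L_2=\frac12$, because $f(x,y)+f(y,z)-f(x,z)=(y-x)(z-y)$.

Take $\alpha_k=1/(k+1)$ and $x^0=2$. If $|x^k|\ge k+2$, then $\alpha_k(1+|x^k|^2)\ge3$, so $|x^{k+1}|\ge2|x^k|\ge k+3$. By induction, the iterates diverge.

**Example 3.3** (the value $\sigma=\mu$ cannot be included). Let $C$ be the closed unit disc in $\mathbb R^2$ and $J$ the rotation through $\pi/2$. Put $F(x)=x+\sqrt3Jx$, $f(x,y)=\langle F(x),y-x\rangle$ and $G(x)=\{F(x)\}$. Then $\mu=1$, $x^*=0$, and $G$ is bounded and Lipschitz on $C$.

Take $\alpha_k=1/(k+2)$ and $x^0\ne0$. The points $x^k-\alpha_kF(x^k)$ stay in $C$, and

$$\|x^{k+1}\|^2=(1-2\alpha_k+4\alpha_k^2)\|x^k\|^2=\frac{1+8\alpha_k^3}{1+2\alpha_k}\,\|x^k\|^2.$$

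Hence both bounds on $\|x^{k+1}-x^*\|^2$ in (2.2) fail for $\sigma=\mu$, whatever the index $k_0$.
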